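\documentclass[review]{elsarticle}

\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{example}{\bf Example}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\ks}{\kappa^{\mathbb S}}
\newcommand{\kso}{\kappa^{\mathbb S}_{\rm opt}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{On near-optimal weights for the structured condition number of rational matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
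The structured condition number of an eigenvalue of a rational matrix function $G(z)=\sum_j w_j(z)E_j$ depends on the scalar weights $w_j$ in which $G$ is written. We ask whether one choice of weights can be nearly the best for all eigenvalues at once. We consider finite simple eigenvalues that are not poles, and perturb each coefficient relative to its spectral norm. Let $D$ be the degree of $G$ after its common scalar factor is removed. For symmetric, Hermitian, skew-Hermitian, even, odd and palindromic $G$, we prove that there are at most $D+1$ linearly independent weights, respecting the structure and introducing no new poles, for which every such eigenvalue has a condition number within a factor $O(\log^3 D)$ of its own optimum. Without new poles, a factor of order $\log D$ can be unavoidable, and this order is attained if dependent weights are allowed. Lagrange weights can lose a factor of order $\sqrt D$ for every choice of nodes. The main step shows that the polynomials of degree at most $D$, with an arbitrary weighted maximum norm on the plane, are at Banach--Mazur distance $O(\log^3D)$ from $\ell_\infty^{D+1}$.
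\end{abstract}

\begin{keyword}
rational matrix function, matrix polynomial, structured condition number, polynomial basis, Cauchy matrix, Banach--Mazur distance.\\
{\textbf{AMS subject classification.}} 15A18, 15A22, 65F35, 41A10, 46B07
\end{keyword}

\end{frontmatter}

\section{Introduction}

This paper concerns the rational eigenvalue problem $G(z)x=0$, where the $n\times n$ rational matrix function (RMF) $G$ is given as a sum
\begin{equation}\label{eq:G}
G(z)=\sum_{j=1}^m w_j(z)E_j
\end{equation}
of constant matrices multiplied by scalar rational \emph{weights}. The powers $z^k$ in the polynomial part of $G$ are counted among the weights. Such problems describe, for instance, damped structures and fluid--solid vibrations~\cite{NLEVP,MV04}, and they often have one of the symmetries in Table~\ref{tab:str}.

Kalita, Prajapati and Sharma~\cite{KPS25} studied the condition number of a simple eigenvalue when the $E_j$ are perturbed within the structure and the weights are held fixed. This number belongs to the sum~\eqref{eq:G} and not to the function $G$. That remains so under the normalization $\|E_j\|=1$, which we adopt throughout.

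\begin{example}{\rm
Let $E=\diag(-1,1)$ and let $\delta>0$ be small. The symmetric RMF
\[
G(z)=zI+\frac{1}{2\delta(z-\delta)}E-\frac{1}{2\delta(z+\delta)}E=zI+\frac{1}{z^2-\delta^2}E
\]
has a simple eigenvalue near $1$. Its structured condition number is about $1/(3\delta)$ for the first sum and about $2/3$ for the second.}
\end{example}

Good weights for a single known eigenvalue $\lambda$ are easy to find: let all but one or two of them vanish at $\lambda$. But the number of eigenvalues grows with $n$, while the number of independent weights does not, unless new poles are introduced. We therefore ask the following.

\begin{quote}
\emph{Is there one basis of weights, compatible with the structure and the poles of $G$, in which every eigenvalue is conditioned almost as well as in weights chosen for that eigenvalue alone?}
\end{quote}

\begin{table}[h!]
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
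\textbf{Structure} & $\star$ & $\varphi(z)$ & $\theta(z)$ & $\tau(z)$\\ \hline
symmetric / skew-symmetric & $T$ & $z$ & $1$ / $-1$ & $z$\\ \hline
T-even / T-odd & $T$ & $-z$ & $1$ / $-1$ & $z^2$\\ \hline
T-palindromic & $T$ & $1/z$ & $z^d$ & $z+1/z$\\ \hline
Hermitian / skew-Hermitian & $*$ & $\bar z$ & $1$ / $-1$ & $z$\\ \hline
$*$-even / $*$-odd & $*$ & $-\bar z$ & $1$ / $-1$ & $iz$\\ \hline
$*$-palindromic & $*$ & $1/\bar z$ & $z^d$ & $i(z-1)/(z+1)$\\ \hline
\end{tabular}
\caption{The structures of~\cite{KPS25}, written as $G(z)=\theta(z)\,G(\varphi(z))^\star$. The function $\tau$ is used in Section~\ref{sec:main}.}
\label{tab:str}
\end{table}

For fixed weights, eigenvalue conditioning has been analysed in detail. Matrix polynomials were treated in~\cite{Tis00} and, with structure, in~\cite{Bor10}. RMFs were treated in~\cite{NNPQ23,KPS25}, and their structured backward errors in~\cite{PS22}. The influence of the representation has been examined for particular families: Bernstein and Lagrange bases for scalar polynomials~\cite{FG96,CW04}, Lagrange linearizations with tropically chosen nodes~\cite{VBT18}, and M\"obius transformations~\cite{ABD18}. Its effect on the rational approximation of nonlinear problems was recently observed in~\cite{ZGZ26}.

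We have not found the question above in the literature, and general tools answer it only with a power of the degree $D$. Interpolation at weighted Fekete points loses a factor of at most $D+1$. The Kadec--Snobar theorem~\cite{KS71} improves this to order $\sqrt D$, at the price of dependent weights. Logarithmic Lebesgue constants are classical on an interval or a smooth curve (see~\cite{PPV26} for references), and projection constants of polynomial spaces can be computed when a group acts transitively~\cite{DGM26}. In our problem the norm on the polynomials is dictated by $\|G(z)\|$ on the whole plane, and no such regularity is available.

We answer the question affirmatively, with a loss that does not depend on $n$, on the poles or on the coefficients. Here $D$ is the reduced degree of $G$, defined in Section~\ref{sec:prelims}, and eigenvalues are finite, simple and not poles.
\begin{itemize}
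\item For each structure in Table~\ref{tab:str} there are at most $D+1$ linearly independent structured weights, without new poles, that are within a factor $O(\log^3D)$ of optimal for all eigenvalues simultaneously (Theorems~\ref{thm:T} and~\ref{thm:star}). This is the main result.
\item Without new poles, a factor of order $\log D$ cannot be avoided in general (Theorem~\ref{thm:lower}; skew-symmetric RMFs, which have no simple eigenvalues, are excluded). This order is reached if dependent weights are allowed (Corollary~\ref{cor:red}).
\item Lagrange weights cannot give the main result. They may lose a factor of order $\sqrt D$ however the nodes are placed (Theorem~\ref{thm:lagr}).
\end{itemize}

The paper is arranged as follows. Section~\ref{sec:prelims} contains the definitions and treats a single eigenvalue. Section~\ref{sec:basis} constructs a well-conditioned basis for the scalar polynomials in an arbitrary weighted norm. Section~\ref{sec:main} applies it to structured RMFs and proves the lower bounds.

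\section{Preliminaries}\label{sec:prelims}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $|A|$ for the matrix of the moduli of the entries of $A$. The complex polynomials of degree at most $D$ form the space $\cP_D$. For a polynomial $p$ we put $p^c(z)=\overline{p(\bar z)}$, and we call $p$ \emph{real} if $p^c=p$.

Fix a structure from Table~\ref{tab:str}. For a matrix or scalar rational function $F$ let
\[
F^\sharp(z)=\theta(z)\,F(\varphi(z))^\star .
\]
The map $\sharp$ is an involution, linear if $\star=T$ and conjugate linear if $\star=*$. The RMF $G$ has the structure when $G^\sharp=G$. In every row of the table, $\tau(\varphi(z))^\star=\tau(z)$. If $\star=T$, each rational function invariant under $\varphi$ is a rational function of $\tau$. If $\star=*$, then $\tau$ is a M\"obius map.

Throughout, $\det G\not\equiv0$, and eigenvalues are subject to the following.
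\begin{equation}\label{assump}
\text{\textbf{Assumption}: }\lambda\in\C\text{ is not a pole of $G$ and is a simple zero of }\det G.
\end{equation}
Let $x$ and $y$ be unit right and left eigenvectors for $\lambda$. Then $\gamma:=|y^*G'(\lambda)x|$ is positive.

\begin{definition}
A \emph{splitting} $\cR$ of $G$ is a sum~\eqref{eq:G} with nonzero rational weights and $\|E_j\|=1$. It is \emph{structured} if there are signs $\epsilon_j=\pm1$ with $E_j^\star=\epsilon_jE_j$ and $w_j^\sharp=\epsilon_jw_j$. We put $\alpha(z)=\sum_j|w_j(z)|$, and denote by $\alpha_\pm(z)$ the part of this sum with $\epsilon_j=\pm1$. If the weights are finite at $\lambda$, the \emph{structured condition number} is
\begin{equation}\label{eq:ks}
\ks(\lambda,\cR)=\frac1\gamma\max\Big\{\Big|\sum_jw_j(\lambda)\,y^*\Delta_jx\Big| ~:~ \Delta_j^\star=\epsilon_j\Delta_j,\ \|\Delta_j\|\le1\Big\}.
\end{equation}
Its infimum over all structured splittings with weights finite at $\lambda$ is denoted by $\kso(\lambda)$.
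\end{definition}

Formula~\eqref{eq:ks} is the first-order expression for the condition number in~\cite[Section 2]{KPS25}. Without the symmetry constraints it becomes $\kappa(\lambda,\cR)=\alpha(\lambda)/\gamma$. The infimum of this number over all splittings is denoted by $\kappa_{\rm opt}(\lambda)$.

\begin{remark}{\rm
The palindromic polynomial part in~\cite{KPS25} consists of pairs $wA+w^\sharp A^\star$, perturbed by $w\Delta+w^\sharp\Delta^\star$. Such a pair equals $(w+w^\sharp)A_++(w-w^\sharp)A_-$, where $A_\pm=(A\pm A^\star)/2$. Perturbations $\Delta_\pm$ of $A_\pm$ correspond to $\Delta=\Delta_++\Delta_-$, so this rewriting at most doubles the condition number. Admitting pairs would therefore lower $\kso$ by a factor of at most $2$.}
\end{remark}

Write $G=fP$, where $f$ is a scalar rational function and $P$ is a matrix polynomial whose entries have no common zero. We call $D=\deg P$ the \emph{reduced degree} of $G$. If $G$ has a polynomial part of degree $d$ and its remaining weights are proper with denominators $q_j$, then $D\le d+\sum_j\deg q_j$. Since $\|P(z)\|$ lies between two positive multiples of $(1+|z|)^D$,
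\[
\cW:=\{fp : p\in\cP_D\}=\{w \text{ rational} : |w(z)|/\|G(z)\| \text{ is bounded}\}.
\]
A splitting is \emph{admissible} if its weights lie in $\cW$. Such weights introduce no new poles: at each point, including $\infty$, their pole order is at most that of $G$. The space $\cW$ has dimension $D+1$ and contains the entries of $G$. Its second description shows that it is invariant under $\sharp$ when $G^\sharp=G$.

We first determine what can be achieved for one eigenvalue.

\begin{theorem}\label{thm:opt}
Let $\lambda$ satisfy~\eqref{assump}. Then $\kappa_{\rm opt}(\lambda)=\|G(\lambda)\|/\gamma$. If $G^\sharp=G$, then
\begin{align}
&\kso(\lambda)=\frac{\|G_+(\lambda)\|+c\,\|G_-(\lambda)\|}{\gamma} &&\text{if } \star=T,\label{eq:optT}\\
&\frac{\|G(\lambda)\|}{2\gamma}\le\kso(\lambda)\le\frac{2\|G(\lambda)\|}{\gamma} &&\text{if } \star=*,\label{eq:optH}
\end{align}
where $G_\pm=(G\pm G^T)/2$ and $c=\sqrt{1-|x^Ty|^2}$.
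\end{theorem}
\begin{proof}
Every splitting has $\alpha(\lambda)\ge\|G(\lambda)\|$. Equality holds if we expand $G$ in a basis of $\cW$ in which at most one element is nonzero at $\lambda$. Here and below, zero terms are dropped and the norms of the coefficients are moved into the weights.

Let $\cW_\pm=\{w\in\cW:w^\sharp=\pm w\}$, and suppose that $\star=T$. The numbers $y^*\Delta x$ fill the closed disc of radius $1$ about $0$ as $\Delta$ runs over the symmetric contractions, and the disc of radius $c$ as $\Delta$ runs over the skew-symmetric ones~\cite{Kar10}. Hence
\begin{equation}\label{eq:ksT}
\gamma\,\ks(\lambda,\cR)=\alpha_+(\lambda)+c\,\alpha_-(\lambda).
\end{equation}
The terms with $\epsilon_j=\pm1$ add up to $G_\pm$, so $\alpha_\pm(\lambda)\ge\|G_\pm(\lambda)\|$. The entries of $G_\pm$ lie in $\cW_\pm$. Expanding $G_\pm$ in a basis of $\cW_\pm$ with at most one element nonzero at $\lambda$ gives equality.

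Suppose that $\star=*$. Replacing $(w_j,E_j)$ by $(-iw_j,iE_j)$ where necessary, we may assume that all $\epsilon_j=1$. There is a Hermitian unitary $\Delta$ with $|y^*\Delta x|=1$, namely the identity or a Householder reflector. Take $\Delta_j=\pm\Delta$, once with the signs of $\mathrm{Re}\,w_j(\lambda)$ and once with those of $\mathrm{Im}\,w_j(\lambda)$. The better of the two choices gives $\gamma\ks(\lambda,\cR)\ge\alpha(\lambda)/2\ge\|G(\lambda)\|/2$.

For the upper bound, choose a basis of the real space $\cW_+$ in which either at most one element is nonzero at $\lambda$, or exactly two are and their values are $1$ and $i$. It is also a complex basis of $\cW$, and $G$ has Hermitian coefficients in it. In the second case the two relevant coefficients are the Hermitian matrices $H_1,H_2$ with $G(\lambda)=H_1+iH_2$. In both cases $\alpha(\lambda)\le2\|G(\lambda)\|$.
\end{proof}

\begin{remark}{\rm
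We have not used the inequality $\ks\ge\kappa/\sqrt2$ stated for Hermitian RMFs in~\cite[Section 3.2]{KPS25}, because it does not hold in general. For $1+z+z^2$ with monomial weights and $\lambda=e^{2\pi i/3}$, the ratio is $2/3$.}
\end{remark}

Two known facts will be needed in the next section. The first is
\begin{equation}\label{eq:GW}
\tfrac78\sin^2(\vartheta/2)\le\vartheta/\pi\le\sin(\vartheta/2),\qquad 0\le\vartheta\le\pi.
\end{equation}
The right inequality follows from concavity. The left one holds even with $0.878$ in place of $7/8$~\cite{GW95}. The second fact is the fixed point argument of Nash.

\begin{lemma}{\rm \cite{Nas51}}\label{lem:nash}
Let $L_1,\dots,L_M$ be continuous real functions on the set of probability vectors in $\R^M$. Then some probability vector $\nu$ satisfies $\max_iL_i(\nu)=\sum_i\nu_iL_i(\nu)$.
\end{lemma}
\begin{proof}
Let $e_i(\nu)$ be the positive part of $L_i(\nu)-\sum_k\nu_kL_k(\nu)$. By Brouwer's theorem, the map $\nu\mapsto(\nu+e)/(1+\sum_ke_k)$ has a fixed point. At that point some $i$ has $\nu_i>0$ and $e_i=0$, which forces $\sum_ke_k=0$.
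\end{proof}

\section{Well-conditioned polynomial bases}\label{sec:basis}

In this section $N=D+1$, and $\omega$ is a continuous function on $\C$ bounded below by a positive multiple of $(1+|z|)^D$. We give $\cP_D$ the norm
\[
\|p\|_\omega=\sup_{z\in\C}|p(z)|/\omega(z),
\]
and use the same symbol for the induced norms of functionals and operators. We speak of the \emph{real case} when $\omega(\bar z)=\omega(z)$ for all $z$.

The basis will be the symmetric orthonormalization, in the sense of L\"owdin~\cite{Low50}, of a Lagrange basis with respect to a suitable measure. The Lagrange basis may have a condition number as large as a power of $N$. We show that only the logarithm of that number survives the orthonormalization.

\subsection{Projectors and polar factors}

For $g\in GL_2(\C)$ put
\[
u_g(z)=\frac{g\,(1,z)^T}{\|g\,(1,z)^T\|},\qquad \chi_g(z,z')=\big(1-|u_g(z)^*u_g(z')|^2\big)^{1/2}.
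\]
This is the chordal distance after a M\"obius transformation. Stereographic projection provides unit vectors $s_g(z)\in\R^3$ such that
\begin{equation}\label{eq:chord}
\chi_g(z,z')=\tfrac12\|s_g(z)-s_g(z')\|=\sin(\vartheta_{zz'}/2),
\end{equation}
where $\vartheta_{zz'}$ is the angle between $s_g(z)$ and $s_g(z')$. If the rows and columns of a matrix $A$ are indexed by a finite set $Z\subset\C$, let
\[
Q_g(A)=\sum_{z,z'\in Z}\chi_g(z,z')^2\,|A_{zz'}|^2 .
\]

\begin{lemma}\label{lem:energy}
Let $a:Z\to\C$ be nonzero at $N$ or more points, and let $\Pi$ be the orthogonal projector onto $\{(a(z)p(z))_{z\in Z}:p\in\cP_D\}$. Then $Q_g(\Pi)\le1$ for every $g$.
\end{lemma}
\begin{proof}
Let $T_1,T_2$ be the diagonal matrices formed from the two components of $u_g(z)$, and let $S=T_1\Pi T_1^*+T_2\Pi T_2^*$. Then $S$ is positive semidefinite and $S_{zz'}=\Pi_{zz'}\,u_g(z')^*u_g(z)$. In particular, $S$ has trace $N$. Each vector in its range has entries $a(z)p(z)/\|g(1,z)^T\|$ with $p\in\cP_{D+1}$, so its rank is at most $N+1$. It follows that $\|S\|_F^2\ge N^2/(N+1)$, and
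\[
Q_g(\Pi)=\|\Pi\|_F^2-\|S\|_F^2\le N-\frac{N^2}{N+1}<1. \qedhere
\]
\end{proof}

The next lemma turns a bound of this kind, valid for all $g$, into a bound for $|A|$. Its proof uses the balancing of Hersch~\cite{Her70} and random great circle cuts, as in the separator theorem of~\cite{MTTV97}.

\begin{lemma}\label{lem:cut}
Let $A$ be Hermitian with $Q_g(A)\le\beta^2$ for all $g$, where $\beta\geq0$, and let $F\ge\max\{1,\|A\|_F^2\}$. Then
\[
\big\|\,|A|\,\big\|\le\max_z|A_{zz}|+1+\beta\big\lceil\tfrac74\ln F\big\rceil .
\]
\end{lemma}
\begin{proof}
Let $t$ be a nonnegative unit vector. It suffices to bound $\sum_{z\ne z'}|A_{zz'}|t_zt_{z'}$ by the last two terms. Put $\nu_z=t_z^2$, and for $J\subset Z$ let
\[
\nu(J)=\sum_{z\in J}\nu_z,\qquad m(J)=\sum_{\substack{z,z'\in J\\ z\ne z'}}\nu_z\nu_{z'},\qquad
B(J)=\sum_{\substack{z,z'\in J\\ z\ne z'}}\Big(|A_{zz'}|t_zt_{z'}-\frac{|A_{zz'}|^2}{2F}\Big).
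\]

We first show that for each $J$ there is a $g$ with
\begin{equation}\label{eq:balance}
\sum_{z,z'\in J}\chi_g(z,z')^2\nu_z\nu_{z'}\ge\tfrac12m(J).
\end{equation}
For this we may assume that $m(J)>0$ and, by homogeneity, that $\nu(J)=1$. Let $\rho=\nu_{z_0}<1$ be the largest mass in $J$.

If $\rho\ge1/2$, use the maps $z\mapsto R(z-z_0)$ with $R\to\infty$. The left side of~\eqref{eq:balance} tends to $2\rho(1-\rho)\ge\frac23(1-\rho^2)\ge\frac23m(J)$, so a large $R$ will do.

If $\rho<1/2$, consider $\Phi(g)=\sum_{z\in J}\nu_z\ln\|gu_I(z)\|$ on $SL_2(\C)$. The vectors $u_I(z)$ are pairwise independent. So there is a $\delta\in(0,1)$ such that every unit vector $e$ satisfies $|e^*u_I(z)|\ge\delta$ for all $z\in J$ with at most one exception. Taking for $e$ a leading right singular vector of $g$ gives $\|gu_I(z)\|\ge\delta\|g\|$ with at most one exception, while $\|gu_I(z)\|\ge1/\|g\|$ always. Thus $\Phi(g)\ge(1-2\rho)\ln\|g\|+\ln\delta$, and $\Phi$ attains its minimum at some $g$. Differentiating $\Phi(e^{sX}g)$ at $s=0$ for traceless Hermitian $X$ yields $\sum_{z\in J}\nu_zu_g(z)u_g(z)^*=I/2$. The left side of~\eqref{eq:balance} is then $1-\|I/2\|_F^2=1/2$. This proves~\eqref{eq:balance}.

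Next we show by induction on $k$ that
\begin{equation}\label{eq:ind}
B(J)\le k\beta\,\nu(J)+\tfrac F2\big(\tfrac9{16}\big)^k m(J)\qquad\text{for all }J\subset Z.
\end{equation}
For $k=0$ this is the inequality of arithmetic and geometric means. Assume it for $k$. Given $J$, take $g$ as in~\eqref{eq:balance}, and divide $J$ into $J_1$ and $J_2$ according to the side of a uniformly random great circle on which $s_g(z)$ lies. Two points are separated with probability $\vartheta_{zz'}/\pi$. By~\eqref{eq:GW}, \eqref{eq:chord} and the Cauchy--Schwarz inequality,
\[
B(J)-\mathbb E\,[B(J_1)+B(J_2)]\le\sum_{z,z'\in J}\chi_g(z,z')|A_{zz'}|t_zt_{z'}\le\beta\,\nu(J).
\]
By~\eqref{eq:GW} and~\eqref{eq:balance}, $\mathbb E\,[m(J_1)+m(J_2)]\le(1-\frac78\cdot\frac12)m(J)=\frac9{16}m(J)$. Applying~\eqref{eq:ind} to $J_1$ and $J_2$ now gives it for $k+1$.

Finally take $J=Z$ and $k=\lceil\frac74\ln F\rceil$. Since $\frac74\ln\frac{16}9>1$, we get $B(Z)\le k\beta+\frac12$. The terms subtracted in $B(Z)$ add up to at most $\frac12$, and the claim follows.
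\end{proof}

We now pass from projectors to polar factors. The matrix $C$ below is a Cauchy matrix with scaled rows and columns.

\begin{lemma}\label{lem:polar}
Let $Y=\{\eta_1,\dots,\eta_N\}$ and $Z$ be disjoint finite subsets of $\C$, the $\eta_j$ being distinct. Let $\ell_j\in\cP_D$ be nonzero and vanish on $Y\setminus\{\eta_j\}$, and let $a:Z\to\C$. Suppose that the singular values of $C=[a(z)\ell_j(z)]_{z\in Z,\,j\le N}$ lie in $[\sigma_-,\sigma_+]$, with $\sigma_->0$ and $\operatorname{rank}C=N$. Then $U=C(C^*C)^{-1/2}$ satisfies
\[
\big\|\,|U|\,\big\|\le1+\sqrt{8\ln(3\sigma_+/\sigma_-)}\;\big\lceil\tfrac74\ln(2N)\big\rceil .
\]
\end{lemma}
\begin{proof}
Index $H=\begin{bmatrix}0&C^*\\C&0\end{bmatrix}$ by $Y\cup Z$. With $\sgn0=0$ we have $\sgn H=\begin{bmatrix}0&U^*\\U&0\end{bmatrix}$. For $t>0$, the range of $\begin{bmatrix}tI\\C\end{bmatrix}$ has the form required in Lemma~\ref{lem:energy}, with $a(\eta_j)=t/\ell_j(\eta_j)$. The off-diagonal blocks of its projector are $tC(t^2I+C^*C)^{-1}$ and the adjoint of this matrix. These are the only nonzero blocks of $f_t(H)$, where $f_t(s)=ts/(t^2+s^2)$. Hence
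\begin{equation}\label{eq:ft}
Q_g(f_t(H))\le1\qquad\text{for all $g$ and all $t>0$}.
\end{equation}

Fix $g$, and let $X_1,X_2,X_3$ be the diagonal matrices formed from the components of $s_g$. By~\eqref{eq:chord}, $Q_g(A)=\frac14\sum_r\|X_rA-AX_r\|_F^2$. Passing to an orthonormal eigenbasis of $H$, with eigenvalues $h_k$, we obtain for every real function $f$
\begin{equation}\label{eq:doi}
Q_g(f(H))=\sum_{k,l}m_{kl}\,\big(f(h_k)-f(h_l)\big)^2,
\end{equation}
where the numbers $m_{kl}\ge0$ do not depend on $f$.

Let $\mathcal I=[\sigma_-/\sqrt3,\sqrt3\,\sigma_+]$. If $h$ is a nonzero eigenvalue of $H$, then
\[
\int_{\mathcal I} f_t(h)^2\,\frac{dt}t\ge\int_{|h|/\sqrt3}^{\sqrt3|h|}\frac{th^2\,dt}{(t^2+h^2)^2}=\frac14 .
\]
If two eigenvalues satisfy $\sgn h\ne\sgn h'$, then $f_t(h)f_t(h')\le0$. Therefore
\[
(\sgn h-\sgn h')^2\le2\big(\sgn^2h+\sgn^2h'\big)\le8\int_{\mathcal I}\big(f_t(h)-f_t(h')\big)^2\frac{dt}t .
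\]
The inequality between the outer terms is trivial when the signs agree. With~\eqref{eq:ft} and~\eqref{eq:doi} it gives $Q_g(\sgn H)\le8\ln(3\sigma_+/\sigma_-)$. The matrix $\sgn H$ has zero diagonal and $\|\sgn H\|_F^2=2N$, and the norm of $|\sgn H|$ equals that of $|U|$. Lemma~\ref{lem:cut} finishes the proof.
\end{proof}

\subsection{Interpolation nodes}

For a set of $N$ nodes and one of its elements $\eta$, let $P_\eta$ be the operator that sends $p\in\cP_D$ to $p(\eta)$ times the Lagrange polynomial of $\eta$. Fekete nodes make these operators small, but they need not be closed under conjugation, as Hermitian structure will require. We repair this by moving to a level set of a rational function, a device familiar from Clark's theory~\cite{Cla72}.

\begin{lemma}\label{lem:nodes}
There is a set $Y\subset\C$ of $N$ nodes with $\|P_\eta\|_\omega\le16N^2$ for all $\eta\in Y$. In the real case, $Y$ can be chosen closed under conjugation.
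\end{lemma}
\begin{proof}
The function $|\det[\xi_j^{k-1}]_{j,k\le N}|/\prod_j\omega(\xi_j)$ is continuous and bounded on $\C^N$. Choose $\xi_1,\dots,\xi_N$ at which it exceeds half of its supremum, and such that $\xi_j\ne\bar\xi_k$ for all $j,k$. By Cramer's rule, $\|P_{\xi_j}\|_\omega\le2$. This settles the first assertion.

In the real case the nodes $\bar\xi_1,\dots,\bar\xi_N$ satisfy the same bound. Let $q(z)=\prod_j(z-\xi_j)$ and $h=q^c/q$. The function $h$ has degree $N$, hence at most $2N-2$ critical values, and $h(\infty)=1$. The open discs of radius $1/N$ about the $2N$th roots of unity are disjoint. So one of them, with centre $\zeta$ say, contains neither $1$ nor a critical value.

Let $Y=h^{-1}(\zeta)$. This set consists of $N$ distinct finite points. It is closed under conjugation because $h(\bar z)=1/\overline{h(z)}$. Fix $\eta\in Y$. The branch of $h^{-1}$ that takes $\zeta$ to $\eta$ is holomorphic and injective on the chosen disc, and it omits the zeros and poles of $h$. By Koebe's one-quarter theorem,
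\begin{equation}\label{eq:koebe}
\min\{|\xi_j-\eta|,|\bar\xi_j-\eta|\}\ge\frac1{4N|h'(\eta)|}\qquad\text{for all }j.
\end{equation}
For $p\in\cP_D$ we have
\[
\sum_j\frac{(P_{\xi_j}p)(z)}{\xi_j-\eta}=\frac{p(z)-p(\eta)q(z)/q(\eta)}{z-\eta},
\]
since both sides belong to $\cP_D$ and agree at the $\xi_j$. Subtracting the same identity for the nodes $\bar\xi_j$ gives
\[
\sum_j\frac{P_{\xi_j}p}{\xi_j-\eta}-\sum_j\frac{P_{\bar\xi_j}p}{\bar\xi_j-\eta}=p(\eta)\,r,\qquad
r(z)=\frac1{z-\eta}\Big(\frac{q^c(z)}{q^c(\eta)}-\frac{q(z)}{q(\eta)}\Big).
\]
The polynomial $r\in\cP_D$ vanishes on $Y\setminus\{\eta\}$, and $r(\eta)=h'(\eta)/\zeta$. Thus $p(\eta)r=(h'(\eta)/\zeta)P_\eta p$. By~\eqref{eq:koebe}, each of the $2N$ terms on the left has norm at most $8N|h'(\eta)|\,\|p\|_\omega$, which gives the bound.
\end{proof}

\subsection{Construction of the basis}

A linear functional $\psi$ on $\cP_D$ is called real if it is real on real polynomials. Equivalently, $\psi^c=\psi$, where $\psi^c(p)=\overline{\psi(p^c)}$. We put
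\[
\Lambda_D=3200\ln^3(2D+2),\qquad \Lambda'_D=24+14\ln(D+1).
\]
The numerical constants have not been optimized.

\begin{theorem}\label{thm:basis}
There are $p_1,\dots,p_N\in\cP_D$ and linear functionals $\psi_1,\dots,\psi_N$ such that
\begin{equation}\label{eq:basis}
p=\sum_j\psi_j(p)\,p_j\quad(p\in\cP_D),\qquad \sum_j\|\psi_j\|_\omega\,|p_j(z)|\le\Lambda_D\,\omega(z)\quad(z\in\C).
\end{equation}
If any finite number of terms is allowed, then $\Lambda_D$ can be replaced by $\Lambda'_D$. In the real case, the $p_j$ and $\psi_j$ can be chosen real in both statements.
\end{theorem}
\begin{proof}
The case $N=1$ is trivial, so let $N\ge2$.

\emph{Step 1: a family of measures.} Take $Y=\{\eta_1,\dots,\eta_N\}$ from Lemma~\ref{lem:nodes}. Let $\ell_j$ be the positive multiple of the Lagrange polynomial of $\eta_j$ with $\|\ell_j\|_\omega=1$. By compactness of the unit sphere of $\cP_D$, there is a finite set $Z\subset\C\setminus Y$ with
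\begin{equation}\label{eq:norming}
\|p\|_\omega\le2\max_{z\in Z}|p(z)|/\omega(z)\qquad(p\in\cP_D).
\end{equation}
In the real case we take $Z$ closed under conjugation. Let $Z_0\subset Z$ be a set of $N$ points that maximizes the weighted Vandermonde determinant used in Lemma~\ref{lem:nodes}. Then $\max_Z|p|/\omega\le\sum_{Z_0}|p|/\omega$ by Cramer's rule. Let $\mu_0$ be the uniform probability measure on $Z_0$, or on $Z_0\cup\overline{Z_0}$ in the real case.

For a probability measure $\nu$ on $Z$, invariant under conjugation in the real case, put $\mu=(\mu_0+\nu)/2$. Each point of $Z_0$ has $\mu$-mass at least $1/(4N)$, so
\begin{equation}\label{eq:nik}
\|p\|_\omega\le8N\int\frac{|p|}\omega\,d\mu\le8N\Big(\int\frac{|p|^2}{\omega^2}\,d\mu\Big)^{1/2}.
\end{equation}

\emph{Step 2: orthonormalization.} Let $C_{zj}=\sqrt{\mu_z}\,\ell_j(z)/\omega(z)$ and $\Gamma=C^*C$. Then $\|C\|\le\|C\|_F\le\sqrt N$. If $p=\sum_jb_j\ell_j$, then $|b_j|=\|P_{\eta_j}p\|_\omega\le16N^2\|p\|_\omega$, and~\eqref{eq:nik} gives $\|b\|\le128N^{7/2}\|Cb\|$. Lemma~\ref{lem:polar} therefore applies with $3\sigma_+/\sigma_-=384N^4\le(2N)^7$. Using $\ln(2N)\ge\ln4$, we find for $U=C\Gamma^{-1/2}$ that
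\begin{equation}\label{eq:U}
\big\|\,|U|\,\big\|\le1+\sqrt{56\ln(2N)}\,\big(\tfrac74\ln(2N)+1\big)\le20\ln^{3/2}(2N).
\end{equation}
Define
\[
p_j=\sum_k(\Gamma^{-1/2})_{kj}\,\ell_k,\qquad \psi_j(p)=\int\frac{p\,\overline{p_j}}{\omega^2}\,d\mu,\qquad n_j=\int\frac{|p_j|}\omega\,d\mu .
\]
Since $U_{zj}=\sqrt{\mu_z}\,p_j(z)/\omega(z)$, the $p_j$ are orthonormal with respect to $\omega^{-2}d\mu$. Hence the identity in~\eqref{eq:basis} holds, and $\|\psi_j\|_\omega\le n_j=\sum_z\sqrt{\mu_z}\,|U_{zj}|$. By~\eqref{eq:U}, the function $L_\nu=\sum_jn_j|p_j|/\omega$ satisfies
\begin{equation}\label{eq:mean}
\int L_\nu\,d\nu\le2\int L_\nu\,d\mu=2\sum_jn_j^2\le2\big\|\,|U|\,\big\|^2\le800\ln^3(2N).
\end{equation}

In the real case define $j'$ by $\eta_{j'}=\bar\eta_j$. Then $\ell_j^c=\ell_{j'}$ and $\overline{\Gamma_{jk}}=\Gamma_{j'k'}$. The matrix $\Gamma^{-1/2}$ is a real polynomial in $\Gamma$, so it has the same symmetry. Consequently $p_j^c=p_{j'}$, $\psi_j^c=\psi_{j'}$ and $L_\nu(\bar z)=L_\nu(z)$.

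\emph{Step 3: choice of the measure.} For each $z$, the value $L_\nu(z)$ depends continuously on $\nu$. Apply Lemma~\ref{lem:nash}, with the points of $Z$ as indices, or their orbits under conjugation in the real case. By~\eqref{eq:mean}, it provides a $\nu$ with $L_\nu\le800\ln^3(2N)$ on $Z$. Applying~\eqref{eq:norming} to the polynomials $\sum_je^{it_j}n_jp_j$, $t_j\in\R$, gives $L_\nu\le\Lambda_D/2$ on $\C$. Thus~\eqref{eq:basis} holds even with $\Lambda_D/2$.

\emph{Step 4: more than $N$ terms.} Here we use the mean modulus of the reproducing kernel, a standard quantity in the theory of projection constants~\cite{KTJ90}. For any $\nu$ as in Step 1, let $K(z,z')=\sum_jp_j(z)\overline{p_j(z')}$. Then
\[
p=\sum_{z'\in Z}\frac{p(z')}{\omega(z')}\cdot\frac{\mu_{z'}K(\cdot,z')}{\omega(z')}\qquad(p\in\cP_D),
\]
and the functionals $p\mapsto p(z')/\omega(z')$ have norm at most $1$. Put $L'_\nu(z)=\sum_{z'}\mu_{z'}|K(z,z')|/(\omega(z)\omega(z'))$. Lemmas~\ref{lem:energy} and~\ref{lem:cut}, applied to $\Pi=UU^*$, give
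\[
\int L'_\nu\,d\nu\le2\sum_{z,z'}\sqrt{\mu_z\mu_{z'}}\,|\Pi_{zz'}|\le2\big(3+\tfrac74\ln N\big).
\]
Repeating Step 3 with $L'_\nu$ yields~\eqref{eq:basis} with the constant $\Lambda'_D/2$. In the real case the terms are again permuted by conjugation.

\emph{Step 5: real terms.} In the real case, a term whose index is fixed by conjugation is already real. The other terms occur in pairs, and
\[
\psi(p)\,r+\psi^c(p)\,r^c=\frac{\psi+\psi^c}2(p)\cdot(r+r^c)+\frac{\psi-\psi^c}{2i}(p)\cdot i(r-r^c).
\]
The functionals and polynomials on the right are real. The new functionals have norm at most $\|\psi\|_\omega=\|\psi^c\|_\omega$, and $|r+r^c|+|r-r^c|\le2(|r|+|r^c|)$. So the replacement keeps the number of terms and at most doubles the constant.
\end{proof}

\begin{corollary}\label{cor:BM}
The Banach--Mazur distance from $(\cP_D,\|\cdot\|_\omega)$ to $\ell_\infty^{D+1}$ is at most $\Lambda_D$. The same holds for $\cP_D$ with the maximum norm on any compact set $\mathcal K\subset\C$ of more than $D$ points.
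\end{corollary}
\begin{proof}
The map $p\mapsto(\psi_j(p)/\|\psi_j\|_\omega)_j$ into $\ell_\infty^{D+1}$ has norm $1$, and by~\eqref{eq:basis} its inverse has norm at most $\Lambda_D$. The maximum norm on $\mathcal K$ equals $\|\cdot\|_\omega$ for $\omega(z)=\max\{|p(z)|:p\in\cP_D,\ |p|\le1\text{ on }\mathcal K\}$.
\end{proof}

\section{Structured condition number in near-optimal weights}\label{sec:main}

We begin by transferring Theorem~\ref{thm:basis} to matrix polynomials.

\begin{lemma}\label{lem:matpoly}
Let $P$ be a matrix polynomial of degree $k$ whose entries have no common zero. Then $P=\sum_jp_jE_j$ with linearly independent $p_j\in\cP_k$, $\|E_j\|=1$ and
\[
\sum_j|p_j(z)|\le\Lambda_k\|P(z)\|\qquad(z\in\C).
\]
If the coefficients of $P$ are all symmetric, or all skew-symmetric, then so are the $E_j$. If they are Hermitian, then the $E_j$ can be chosen Hermitian and the $p_j$ real.
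\end{lemma}
\begin{proof}
Use Theorem~\ref{thm:basis} with $\omega(z)=\|P(z)\|$. Applying $\psi_j$ entrywise gives $P=\sum_jp_j\psi_j(P)$. For unit vectors $u,v$ we have $\|v^*Pu\|_\omega\le1$, so $\|\psi_j(P)\|\le\|\psi_j\|_\omega$. Dropping zero terms and normalizing gives the bound. Each $\psi_j(P)$ is a linear combination of the coefficients of $P$. If these are Hermitian, we are in the real case, and a real $\psi_j$ produces a real combination.
\end{proof}

Applied to $G=fP$, the lemma already answers the unstructured question. It gives an admissible splitting with independent weights and $\alpha(z)\le\Lambda_D\|G(z)\|$. Hence $\kappa(\lambda,\cR)\le\Lambda_D\,\kappa_{\rm opt}(\lambda)$ for every $\lambda$ satisfying~\eqref{assump}.

\subsection{Symmetric, T-even/odd and T-palindromic structures}

\begin{theorem}\label{thm:T}
Let $G$ have reduced degree $D$ and a structure from Table~\ref{tab:str} with $\star=T$. Then $G$ has an admissible structured splitting $\cR$ with linearly independent weights, hence with at most $D+1$ terms, such that $\alpha_\pm(z)\le\Lambda_D\|G_\pm(z)\|$ away from the poles of $G$. For every eigenvalue $\lambda$ satisfying~\eqref{assump},
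\[
\ks(\lambda,\cR)\le\Lambda_D\,\kso(\lambda).
\]
\end{theorem}
\begin{proof}
Let $\epsilon=\pm1$ be such that $G_\epsilon\not\equiv0$, and let $f_0$ be a nonzero entry of $G_\epsilon$. All entries $w$ of $G_\epsilon$ satisfy $w^\sharp=\epsilon w$. So $G_\epsilon/f_0$ is invariant under $\varphi$, and is a rational function of $\tau$. Removing its common scalar factor, we obtain
\[
G_\epsilon(z)=f_\epsilon(z)\,P_\epsilon(\tau(z)),\qquad f_\epsilon^\sharp=\epsilon f_\epsilon,
\]
where $P_\epsilon=\epsilon P_\epsilon^T$ is a matrix polynomial whose entries have no common zero. Let $k=\deg P_\epsilon$.

For $p\in\cP_k$, the function $w=f_\epsilon\,p(\tau)$ satisfies $w^\sharp=\epsilon w$. It is bounded by a multiple of $\|G_\epsilon\|\le\|G\|$, so it belongs to $\cW$. Comparing dimensions gives $k\le D$. Lemma~\ref{lem:matpoly} now provides a splitting of $G_\epsilon$ with independent weights $f_\epsilon\,p_j(\tau)$ and $\alpha_\epsilon\le\Lambda_D\|G_\epsilon\|$.

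Add the splittings of $G_+$ and $G_-$. Their weights lie in different eigenspaces of $\sharp$, so they remain independent. The last assertion follows from~\eqref{eq:ksT} and~\eqref{eq:optT}.
\end{proof}

\subsection{Hermitian and related structures}

\begin{theorem}\label{thm:star}
Let $G$ have reduced degree $D$ and a structure from Table~\ref{tab:str} with $\star=*$. Then $G$ has an admissible structured splitting $\cR$ with linearly independent weights, hence with at most $D+1$ terms, such that $\alpha(z)\le\Lambda_D\|G(z)\|$ away from the poles of $G$. For every eigenvalue $\lambda$ satisfying~\eqref{assump},
\[
\ks(\lambda,\cR)\le2\Lambda_D\,\kso(\lambda).
\]
\end{theorem}
\begin{proof}
Choose $u\in\C^n$ with $f_0=u^*Gu\not\equiv0$. Then $f_0^\sharp=f_0$. Since $\tau$ is a M\"obius map, $G/f_0=R(\tau)$ for an RMF $R$. The identities $G^\sharp=G$ and $\tau(\varphi(z))=\overline{\tau(z)}$ give $R(\bar t)^*=R(t)$.

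Write $R=rP$, where $r$ is a quotient of monic polynomials and $P$ is a matrix polynomial whose entries have no common zero. This factorization is unique. Hence $r$ has real coefficients and $P$ has Hermitian ones. Thus $G=fP(\tau)$ with $f=f_0\,r(\tau)=f^\sharp$.

As in the previous proof, the functions $f\,p(\tau)$ with $\deg p\le\deg P$ belong to $\cW$, so $\deg P\le D$. They are fixed by $\sharp$ when $p$ is real. Lemma~\ref{lem:matpoly} gives the required splitting. Finally, $\ks(\lambda,\cR)\le\alpha(\lambda)/\gamma$, and~\eqref{eq:optH} applies.
\end{proof}

The same proofs, with the second statement of Theorem~\ref{thm:basis} in place of the first, give a by-product.

\begin{corollary}\label{cor:red}
If the requirements on the independence and the number of the weights are dropped, then Theorems~\ref{thm:T} and~\ref{thm:star} hold with $\Lambda'_D=24+14\ln(D+1)$ in place of $\Lambda_D$.
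\end{corollary}

\begin{remark}{\rm
The construction makes no use of the eigenvalues, and the bounds on $\alpha$ are not limited to first order. In the splittings of Theorems~\ref{thm:T} and~\ref{thm:star}, changing each $E_j$ by at most $\varepsilon$ in norm changes $G(z)$ by at most $2\Lambda_D\,\varepsilon\,\|G(z)\|$. This holds for every $\varepsilon>0$ and every $z$ that is not a pole.}
\end{remark}

\subsection{Lower bounds}

The determinant of a regular skew-symmetric RMF is the square of its Pfaffian, so no $\lambda$ satisfies~\eqref{assump}. For all other structures a logarithmic loss does occur.

\begin{theorem}\label{thm:lower}
Let $D\ge1$, and fix a structure from Table~\ref{tab:str} other than the skew-symmetric one, with $d=D$ in the palindromic cases. There is a structured matrix polynomial $G$ of degree $D$ and size at most $6D+4$, with $\cW=\cP_D$, that has the following property. For every admissible structured splitting $\cR$, with any number of terms, some eigenvalue $\lambda$ satisfying~\eqref{assump} has
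\[
\ks(\lambda,\cR)\ge\tfrac19\ln(D+2)\;\kso(\lambda)>0.
\]
\end{theorem}
\begin{proof}
In the $*$-palindromic case let $\sigma(z)=(z-1)/(z+1)$ and $f(z)=(z+1)^D$. Otherwise let $\sigma(z)=z$ and $f=1$. In both cases $\cP_D=\{f\,p(\sigma):p\in\cP_D\}$. Put $M=2D+1$, let $\zeta_1,\dots,\zeta_M$ be the roots of $\zeta^M=e^{i\pi/4}$, and let $\lambda_l=\sigma^{-1}(\zeta_l)$. These points are finite and nonzero. Define
\[
P=f\cdot\diag\big(1,\sigma,\dots,\sigma^D,\tfrac12(\sigma-\zeta_1),\dots,\tfrac12(\sigma-\zeta_M)\big).
\]
Take $G=P$ in the symmetric case and $G=\begin{bmatrix}0&P\\P^\sharp&0\end{bmatrix}$ otherwise. Then $G^\sharp=G$. The entries of $G$ span $\cP_D$, so $\cW=\cP_D$.

In the nonsymmetric cases, $|f^\sharp(\lambda_l)|=|f(\lambda_l)|$, and $\sigma(\varphi(\lambda_l))$ is one of $-\zeta_l$, $\bar\zeta_l$, $-\bar\zeta_l$. None of these is a root of $\zeta^M=e^{i\pi/4}$. So $P^\sharp(\lambda_l)$ is nonsingular and has norm $|f(\lambda_l)|$. In all cases, then, $\lambda_l$ is a simple eigenvalue and $\|G(\lambda_l)\|=|f(\lambda_l)|>0$.

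The eigenvectors $x,y$ are coordinate vectors, equal in the symmetric case and distinct otherwise. In the symmetric case all $\epsilon_j=1$, and we use $\Delta_j=e^{it_j}xx^T$. Otherwise we use $\Delta_j=e^{it_j}yx^*+\epsilon_j(e^{it_j}yx^*)^\star$. With suitable phases this shows that $\ks(\lambda_l,\cR)=\alpha(\lambda_l)/\gamma$. By Theorem~\ref{thm:opt}, $0<\kso(\lambda_l)\le2|f(\lambda_l)|/\gamma$. Writing $w_j=f\,p_j(\sigma)$ with $p_j\in\cP_D$, we get
\begin{equation}\label{eq:low1}
\max_l\frac{\ks(\lambda_l,\cR)}{\kso(\lambda_l)}\ge\frac12\sum_j\frac1M\sum_l|p_j(\zeta_l)|.
\end{equation}

Let $\|\cdot\|_1$ denote the mean modulus on the unit circle, and let
\[
V(\zeta)=\frac1{D+1}\Big(\sum_{a=0}^{2D}\zeta^a\Big)\Big(\sum_{b=0}^D\zeta^{-b}\Big).
\]
This de la Vall\'ee Poussin kernel has exponents in $[-D,2D]$, and its coefficients for the exponents $0,\dots,D$ equal $1$. Hence $p(\zeta)=\frac1M\sum_lp(\zeta_l)V(\zeta/\zeta_l)$ for $p\in\cP_D$. The Cauchy--Schwarz inequality gives $\|V\|_1\le\sqrt2$, so $\|p\|_1\le\frac{\sqrt2}M\sum_l|p(\zeta_l)|$.

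Write $p_j(\zeta)=\sum_ka_{jk}\zeta^k$. Hardy's inequality~\cite[Chapter 3]{Dur70} states that $\sum_k|a_{jk}|/(k+1)\le\pi\|p_j\|_1$. For each $k\le D$, one entry of $G$ equals $f\sigma^k$, and the entries of the $E_j$ have modulus at most $1$. Hence $\sum_j|a_{jk}|\ge1$. The right side of~\eqref{eq:low1} is therefore at least
\[
\frac1{2\sqrt2\,\pi}\sum_{k=0}^D\frac1{k+1}\ge\frac19\ln(D+2). \qedhere
\]
\end{proof}

Our last result shows that the orthonormalization in Theorem~\ref{thm:basis} cannot be replaced by a better choice of nodes. A \emph{Lagrange splitting} of $G=fP$ is obtained by expanding $P$ in the Lagrange basis of $D+1$ distinct nodes on the Riemann sphere. The partial fraction expansion of a proper RMF with $D$ simple poles is of this type, the nodes being the poles and $\infty$.

\begin{theorem}\label{thm:lagr}
For each $D\ge1$ there is a symmetric matrix polynomial $G$ with $\cW=\cP_D$ such that, for every Lagrange splitting $\cR$, some eigenvalue $\lambda$ satisfying~\eqref{assump} has
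\[
\ks(\lambda,\cR)\ge\tfrac17\sqrt{D+1}\;\kso(\lambda)>0.
\]
\end{theorem}
\begin{proof}
Let $N=D+1$, $\omega(z)=(1+|z|^2)^{D/2}$ and $\chi=\chi_I$. Values at $\infty$ are understood as limits. By compactness, there are finitely many polynomials $(a+bz)^D$ with $|a|^2+|b|^2=1$ whose largest modulus is at least $\omega/2$ everywhere. There is also a finite set $Z\subset\C$, avoiding their zeros, on which every function $|s(z)|/(1+|z|^2)^{N/2}$ with $s\in\cP_N$ reaches at least half of its supremum. Let $G$ be the diagonal matrix whose entries are these polynomials together with $(z-\lambda)/\sqrt{1+|\lambda|^2}$ for $\lambda\in Z$. Then $\omega/2\le\|G\|\le\omega$, and the points of $Z$ are simple eigenvalues.

Given nodes $\xi_1,\dots,\xi_N$, let $\Omega(z)=\prod_k\chi(z,\xi_k)$, with supremum $\Omega_0$. Fix $j$ and rotate the sphere so that $\xi_j=0$. Then $\Omega(z)=|s(z)|/(1+|z|^2)^{N/2}$ for some $s\in\cP_N$, and Cauchy's estimate on $|z|=N^{-1/2}$ gives
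\[
\prod_{k\ne j}\chi(\xi_j,\xi_k)=|s'(0)|\le\sqrt{eN}\,\Omega_0 .
\]
Return to the original coordinate and choose $\lambda\in Z$ with $\Omega(\lambda)\ge\Omega_0/2$. By~\eqref{eq:optT}, \eqref{eq:ksT} and $\chi\le1$,
\[
\frac{\ks(\lambda,\cR)}{\kso(\lambda)}=\frac{\alpha(\lambda)}{\|G(\lambda)\|}\ge\frac{\alpha(\lambda)}{\omega(\lambda)}
=\sum_{j=1}^N\frac{\|G(\xi_j)\|}{\omega(\xi_j)}\prod_{k\ne j}\frac{\chi(\lambda,\xi_k)}{\chi(\xi_j,\xi_k)}
\ge\frac N{4\sqrt{eN}}\ge\frac{\sqrt N}7. \qedhere
\]
\end{proof}

\section{Conclusion}

We have treated the weights of a structured RMF as something to be chosen. For each structure in Table~\ref{tab:str}, one set of at most $D+1$ independent admissible weights brings the structured condition numbers of all eigenvalues satisfying~\eqref{assump} within a factor $O(\log^3D)$ of their individual optima. When dependent admissible weights are allowed, the worst-case loss has exact order $\log D$. With Lagrange weights it is at least of order $\sqrt D$.

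Two points remain open. For independent weights we have located the worst-case loss only between the orders $\log D$ and $\log^3D$. Moreover, the result is an existence theorem with a large constant, and the measure in Theorem~\ref{thm:basis} comes from a fixed point argument. It would be useful to compute such a measure efficiently, and to find structure-preserving linearizations that retain the conditioning obtained in the new weights.

\begin{thebibliography}{99}

\bibitem{ABD18} L.~M. Anguas, M.~I. Bueno, F.~M. Dopico, Conditioning and backward errors of eigenvalues of homogeneous matrix polynomials under M\"obius transformations, arXiv:1810.11495.

\bibitem{NLEVP} T.~Betcke, N.~J. Higham, V.~Mehrmann, C.~Schr\"oder, F.~Tisseur, NLEVP: a collection of nonlinear eigenvalue problems, ACM Trans. Math. Software 39 (2013), Art.~7.

\bibitem{Bor10} S.~Bora, Structured eigenvalue condition number and backward error of a class of polynomial eigenvalue problems, SIAM J. Matrix Anal. Appl. 31 (2010) 900--917.

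\bibitem{Cla72} D.~N. Clark, One dimensional perturbations of restricted shifts, J. Analyse Math. 25 (1972) 169--191.

\bibitem{CW04} R.~M. Corless, S.~M. Watt, Bernstein bases are optimal, but, sometimes, Lagrange bases are better, in: Proceedings of SYNASC, Timi\c{s}oara, 2004.

\bibitem{DGM26} A.~Defant, D.~Galicer, M.~Mansilla, M.~Masty{\l}o, S.~Muro, P.~Zadunaisky, Projection constants of polynomial spaces via representation theory, arXiv:2609.22050.

\bibitem{Dur70} P.~L. Duren, Theory of $H^p$ Spaces, Academic Press, New York, 1970.

\bibitem{FG96} R.~T. Farouki, T.~N.~T. Goodman, On the optimal stability of the Bernstein basis, Math. Comp. 65 (1996) 1553--1566.

\bibitem{GW95} M.~X. Goemans, D.~P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, J. ACM 42 (1995) 1115--1145.

\bibitem{Her70} J.~Hersch, Quatre propri\'et\'es isop\'erim\'etriques de membranes sph\'eriques homog\`enes, C. R. Acad. Sci. Paris S\'er. A 270 (1970) 1645--1648.

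\bibitem{KS71} M.~I. Kadec, M.~G. Snobar, Certain functionals on the Minkowski compactum, Mat. Zametki 10 (1971) 453--457.

\bibitem{KPS25} R.~P. Kalita, A.~Prajapati, P.~Sharma, On structured condition number of rational matrix functions, arXiv:2509.21101.

\bibitem{Kar10} M.~Karow, Structured pseudospectra and the condition of a nonderogatory eigenvalue, SIAM J. Matrix Anal. Appl. 31 (2010) 2860--2881.

\bibitem{KTJ90} H.~K\"onig, N.~Tomczak-Jaegermann, Bounds for projection constants and 1-summing norms, Trans. Amer. Math. Soc. 320 (1990) 799--823.

\bibitem{Low50} P.-O. L\"owdin, On the non-orthogonality problem connected with the use of atomic wave functions in the theory of molecules and crystals, J. Chem. Phys. 18 (1950) 365--375.

\bibitem{MV04} V.~Mehrmann, H.~Voss, Nonlinear eigenvalue problems: a challenge for modern eigenvalue methods, GAMM-Mitt. 27 (2004) 121--152.

\bibitem{MTTV97} G.~L. Miller, S.-H. Teng, W.~Thurston, S.~A. Vavasis, Separators for sphere-packings and nearest neighbor graphs, J. ACM 44 (1997) 1--29.

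\bibitem{Nas51} J.~Nash, Non-cooperative games, Ann. of Math. 54 (1951) 286--295.

\bibitem{NNPQ23} V.~Noferini, L.~Nyman, J.~P\'erez, M.~C. Quintana, Perturbation theory of transfer function matrices, SIAM J. Matrix Anal. Appl. 44 (2023).

\bibitem{PPV26} D.~Pinasco, J.~P. Pinasco, M.~V. Venuti, Optimal polynomial meshes on quasicircles via conformal scale comparison, arXiv:2611.32577.

\bibitem{PS22} A.~Prajapati, P.~Sharma, Structured eigenvalue backward errors for rational matrix polynomials with symmetry structures, arXiv:2208.13420.

\bibitem{Tis00} F.~Tisseur, Backward error and condition of polynomial eigenvalue problems, Linear Algebra Appl. 309 (2000) 339--361.

\bibitem{VBT18} M.~Van Barel, F.~Tisseur, Polynomial eigenvalue solver based on tropically scaled Lagrange linearization, Linear Algebra Appl. 542 (2018) 186--208.

\bibitem{ZGZ26} C.~Zhang, J.~Gu, L.-H. Zhang, NEP\_MiniMax: an approach for NEPs based on minimax approximation of the split coefficient vector, arXiv:2603.13794.

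\end{thebibliography}

\end{document}
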